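# Condensation and ageing in the mean field game of the pair-wise logit dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized pair-wise logit dynamic describes myopic players who accept randomly offered actions with errors. Its far-sighted counterpart is a mean field game of controlled jumps. We study this game over long horizons, for strictly monotone payoffs and shape parameter $0\le\kappa<1$, and find a phase transition that the myopic dynamic does not have. Below a critical noise intensity, time averages of the population approach exact Nash equilibria although the noise is held fixed. We find the sharp exponent that decides whether this critical value is positive. For the classical logit function on an interval, and a concave Nash payoff maximized at an endpoint with slope of size $b$, it equals $b/\pi$. We then consider smooth cocoercive utilities whose stationary equilibrium is unique and whose stationary payoff has a single, nondegenerate and sufficiently thin maximum. An atom of mass $\theta$ can then coexist with a density, and when $\theta>0$ individual players never become stationary. Asymptotically, the atom consists of those players who have received the best offers so far, and a player stays still between times $sT$ and $tT$, where $T$ is the horizon, with probability $\theta s/t$. If $0<\theta<1$, the lifetime distribution of her actions has a random limit, which we identify.

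# 1. Introduction

## 1.1 Background

Evolutionary games and mean field games (MFGs) describe the same populations under opposite assumptions about foresight. In the former, players react to current utilities. In the latter, they optimize against a correct forecast (Lasry and Lions, 2007). Links between the two have been studied through short horizons and large discount rates (Bardi and Cardaliaguet, 2021; Yoshioka, 2024), and Barker et al. (2022) compared their stationary states for diffusions.

Yoshioka and Tsujimura (2024) introduced the generalized pair-wise logit (GPL) dynamic and found the control cost for which its transition rate is optimal in an MFG. In their computations the MFG was more concentrated than the GPL dynamic, the reverse of the diffusive case, and they noted that a theory for such comparisons was missing. They also stated that neither model can produce a stationary Dirac mass, and took the action space to be an interval, regarding this as no significant restriction.

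The long-time theory of MFGs supports such expectations. For monotone games driven by Brownian or Lévy noise, equilibria stay exponentially close to a regular stationary state, which is the invariant law of an ergodic individual process (Cardaliaguet et al., 2013; Ersland et al., 2025). Finite-state games also approach a stationary state (Gomes et al., 2013). Singular limits and exact static equilibria are known for models without noise (Hofbauer and Sorger, 1999; Cardaliaguet, 2013; Bardi and Kouhkouh, 2024). Phase transitions are known for non-monotone interactions (Carmona et al., 2023; Karuturi, 2026).

Two other subjects suggest a different picture. In the selection–mutation model of Kingman (1978), mass can condense at the fittest type (see also Dereich and Mörters, 2013), because a nonlocal operator need not have a principal eigenfunction (Coville, 2010). Ichihara (2013) studied a related criticality in the ergodic control of diffusions. In glass physics, a particle in a given energy landscape may *age*: the time for which it stays still is proportional to the time already elapsed (Bouchaud, 1992). The model of Barrat and Mézard (1995) has pair-wise logit rates, and at zero temperature the probability of no jump between large times $s$ and $t$ is $s/t$. Bertin (2003) analyzed it at positive temperature, for an unbounded landscape.

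## 1.2 Objective and contribution

Our objective is to determine what foresight does to pair-wise logit players in the long run. The utility is bounded and monotone, the noise intensity $\eta$ is fixed, and $0\le\kappa<1$.

First, we prove a time-averaged turnpike theorem for strictly monotone payoffs. It remains valid when the stationary Hamilton–Jacobi–Bellman (HJB) equation has no bounded solution. Below a critical noise $\eta_c$, the limits are exact Nash equilibria.

Second, we show that $\eta_c$ can be positive for a Lipschitz payoff on $[0,1]^d$ if and only if $d(1-\kappa)\ge1$. The classical logit function on an interval lies exactly on this boundary. There we compute $\eta_c$ for concave payoffs with an endpoint maximum, through a sharp inequality of Hardy type. Thus the MFG can converge to a Dirac mass in the original setting, and the dimension matters.

Third, for smooth cocoercive utilities, under the uniqueness and thinness conditions of **Section 3.3**, we show that an atom and a density coexist on an open interval of noise intensities. Our main result, **Proposition 4**, describes individual equilibrium paths in the presence of the atom. The population has a stationary limit, but each player follows a rule based on record values, and her time averages can stay random. The ageing law depends on the game only through the mass of the atom. We know of no earlier proof of ageing for the equilibrium of a monotone MFG.

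**Section 2** sets up the model, **Section 3** states the results, and **Section 4** applies them to fishing games. **Section 5** concludes. All proofs are in **Appendix A**.

# 2. Mathematical model

## 2.1 Preliminary setting

The action space is $\Omega=[0,1]^d$, and $|B|$ is the Lebesgue measure of $B$. The set $\mathcal P$ of probability measures on $\Omega$ carries the weak topology. We write $\langle f,\mu\rangle=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$, and identify densities with measures. Constants $C,c>0$ may change between lines and never depend on the horizon.

For a payoff $u\in C(\Omega)$, its *regret* and *volume function* are
$$r=\max u-u,\qquad v(w)=|\{r\le w\}|.$$

## 2.2 Utility and logit function

We write $U(\mu)=U(\cdot,\mu)$ for the utility. The following form of strict monotonicity is assumed throughout.

**(A1)** The map $U:\mathcal P\to C(\Omega)$ is continuous, and
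$$\langle U(\mu)-U(\nu),\mu-\nu\rangle\le0,\quad\text{with equality only if }U(\mu)=U(\nu).\tag{1}$$

Where stated, we also assume smoothness and cocoercivity.

**(A2)** Each $U(\mu)$ belongs to $C^2(\Omega)$, and
$$\|U(\mu)-U(\nu)\|_{C^2}^2\le-C\langle U(\mu)-U(\nu),\mu-\nu\rangle.\tag{2}$$

Both hold for $U(x,\mu)=u_0(x)-f(x)\cdot P(\langle f,\mu\rangle)$ if $u_0$ and $f:\Omega\to\mathbb R^n$ are $C^2$ and $P$ is Lipschitz and strongly monotone. The game need not have a potential.

A *Nash equilibrium* is a measure $\mu$ supported on the maximizers of $U(\mu)$. One exists by the Kakutani–Fan–Glicksberg theorem. For two Nash equilibria the left side of (1) is nonnegative, so they all have the same payoff, denoted by $u_N$.

Fix $\eta>0$ and $\kappa\in[0,1)$, and put $\gamma=1/(1-\kappa)$. The logit function is
$$\sigma(z)=\frac1{1+e_\kappa(-z/\eta)},\qquad e_\kappa(z)=\left(\kappa z+\sqrt{1+\kappa^2z^2}\right)^{1/\kappa},\quad e_0=\exp.\tag{3}$$
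The control cost of Yoshioka and Tsujimura (2024) is $F(a)=\int_{1/2}^a\sigma^{-1}$. Since $\kappa<1$, the value $F(0)=F(1)$ is finite. We use the equivalent reward $S=F(0)-F$, which is concave, nonnegative, proportional to $\eta$, and zero at $0$ and $1$. Set
$$h(z)=\max_{0\le a\le1}\{az+S(a)\}=\int_{-\infty}^z\sigma.\tag{4}$$
The maximizer is $\sigma(z)$. The function $h$ is positive, increasing, convex and 1-Lipschitz.

As $z\to\infty$, $\sigma(-z)$ is of order $z^{-1/\kappa}$, or $e^{-z/\eta}$ if $\kappa=0$. Together with $\sigma(z)+\sigma(-z)=1$, this gives
$$h(z)=z_++h(-|z|)\le z_++C_1\eta\,\sigma(z)^{1/\gamma},\tag{5}$$
where $C_1$ depends only on $\kappa$. It also gives
$$S(a)=O\big(a^{1/\gamma}\ln(1/a)\big)\ \ (a\to0),\qquad h(-z)\ge cz^{-1/(\gamma-1)}\ \ (z\ge1,\ \kappa>0).\tag{6}$$

## 2.3 GPL dynamic and mean field game

A player starts at $X_0\sim\mu_0$. She receives *offers* $(t,y)$ from a Poisson process of intensity $dt\,dy$, each with an independent uniform mark. A control is a predictable field $a_t(y)\in[0,1]$, and she moves to $y$ if the mark is below $a_t(y)$. The filtration may contain further independent randomness. Past offers cannot be recalled.

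In the GPL dynamic, $a_t(y)=\sigma(U(y,\mu_t)-U(X_{t-},\mu_t))$, where $\mu_t$ is the law of $X_t$. In the MFG with horizon $T$, the player takes the flow $(\mu_t)$ as given and maximizes
$$\mathbb E\int_0^T\Big(U(X_t,\mu_t)+\int_\Omega S(a_t(y))\,dy\Big)dt.\tag{7}$$
With $H\Psi(x)=\int_\Omega h(\Psi(y)-\Psi(x))\,dy$, an equilibrium is a solution of
$$-\partial_t\Phi_t=H\Phi_t+U(\mu_t),\qquad\Phi_T=0,\tag{8}$$
$$a_t(y)=\sigma(\Phi_t(y)-\Phi_t(X_{t-})),\qquad\mu_t=\operatorname{Law}(X_t).\tag{9}$$

For a given flow, (8) is a Lipschitz differential equation in $C(\Omega)$. Dynkin's formula and (4) show that the control (9) maximizes (7), with value $\langle\Phi_0,\mu_0\rangle$. Equilibria exist by Schauder's theorem, applied to the compact convex set of flows that are 2-Lipschitz in total variation. Below, $\mu_0$ is fixed, and $(X,\mu)$ denotes any equilibrium with horizon $T$.

## 2.4 Stationary equilibria and critical noise

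In the manner of Donsker and Varadhan (1975), define
$$\begin{aligned}\lambda(u)&=\inf_{\Psi\in C(\Omega)}\max_\Omega\,(H\Psi+u),\\ \mathcal M(u)&=\{\mu\in\mathcal P:\ \langle H\Psi+u,\mu\rangle\ge\lambda(u)\text{ for all }\Psi\in C(\Omega)\}.\end{aligned}\tag{10}$$
These play the roles of the optimal long-run reward and the optimal long-run distributions. A *stationary equilibrium* is a measure $\mu\in\mathcal M(U(\mu))$.

We have $\lambda(u)\ge\max u$, and Jensen's inequality gives $\lambda(u)\ge\int u\,dx+h(0)$. Displaying the dependence on the noise, $\lambda_\eta(u)=\eta\lambda_1(u/\eta)$ is continuous in $(\eta,u)$ and nondecreasing in $\eta$. Hence there is a *critical noise* $\eta_c(u)\in[0,\infty)$ such that
$$\lambda(u)=\max u\iff\eta\le\eta_c(u).\tag{11}$$
It satisfies $\eta_c(\beta u)=\beta\eta_c(u)$ for $\beta>0$.

# 3. Long-horizon behavior

## 3.1 Turnpike and exact Nash play

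***Proposition 1***

*(a) Stationary equilibria exist and have a common payoff $u_*$. As $T\to\infty$,*
$$\frac1T\int_0^T\|U(\mu_t)-u_*\|_\infty\,dt\to0.$$
*For $0\le s<t\le1$, every limit point of $\frac1{(t-s)T}\int_{sT}^{tT}\mu_\tau\,d\tau$ is a stationary equilibrium.*

*(b) If $\eta<\eta_c(u_N)$, the stationary equilibria are exactly the Nash equilibria. If $\eta>\eta_c(u_N)$ and $u_N$ is not constant, none of them is a Nash equilibrium.*

*(c) If $\eta>\eta_c(u_*)$, the stationary equilibrium is unique and has a positive continuous density.*

## 3.2 Critical noise

***Proposition 2***

*Let $u\in C(\Omega)$.*

*(a) If $v(w)\le Cw^\gamma$ for all $w>0$, then $\eta_c(u)>0$. If $v(w)\ge cw^\alpha$ for small $w$ and some $\alpha<\gamma$, then $\eta_c(u)=0$.*

*(b) Let $d=1$ and $\kappa=0$, and let $u$ be concave with $u'(0)=-b<0$. Then*
$$\eta_c(u)=b/\pi,$$
*and $\mathcal M(u)=\{\delta_0\}$ for all $\eta\le b/\pi$.*

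***Remark 1:*** A Lipschitz payoff has $v(w)\ge cw^d$ for small $w$, while $u=-\sum_ix_i$ has $v(w)\le\min(1,w^d)$. Hence a Lipschitz payoff with $\eta_c>0$ exists if and only if $d(1-\kappa)\ge1$.

## 3.3 Partial condensation

We say that $u\in C^2(\Omega)$ has a *regular maximum* at $x_*$ if three conditions hold:

- The point $x_*$ is its only maximizer.
- The partial derivatives at $x_*$ are nonzero in the $k\ge0$ coordinates in which $x_*$ equals $0$ or $1$.
- The Hessian at $x_*$ in the other coordinates is negative definite.

Its *index* is $\alpha=(d+k)/2$. By Taylor's formula, $r$ is asymptotic near $x_*$ to a positive linear form in the first group of coordinates plus a positive quadratic form in the second. Thus
$$v(w)\sim v_0w^\alpha\ \ (w\to0),\qquad|x-x_*|^2\le Cr(x),\tag{12}$$
for some $v_0>0$, and $r^{-q}$ is integrable for $q<\alpha$. We call the maximum *thin* if it is regular and $\alpha>\gamma$. For $\kappa=0$, every regular maximum is thin if $d\ge3$, and so is a regular boundary maximum if $d=2$.

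***Proposition 3***

*(a) If $u_*$ has a thin maximum at $x_*$, then every stationary equilibrium has the form*
$$\mu_*=\theta\delta_{x_*}+(1-\theta)p,\qquad0\le\theta\le1,\tag{13}$$
*where $p$ is a probability density with $0<p\le Cr^{-\gamma}$ and $r$ is the regret of $u_*$.*

*(b) Assume (A2). Suppose that $u_N$ has a thin maximum and that the stationary equilibrium is unique at $\eta_1=\eta_c(u_N)>0$. Then $\theta=1$ for $\eta\le\eta_1$. Moreover, there is $\eta_2>\eta_1$ such that, for $\eta_1<\eta<\eta_2$, the payoff $u_*$ has a thin maximum and $0<\theta<1$.*

## 3.4 Ageing

Suppose that (13) holds with $\theta>0$. Order actions by $u_*$, breaking ties by the first coordinate. Let the *rank* $V(x)$ be the volume of the set of actions better than $x$, so that ranks of offers are uniform on $[0,1]$. Let $R_t$ be the best offer that the player has received up to time $t$, whether or not she accepted it. Define
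$$\ell=-\ln(1-\theta)\in(0,\infty],\qquad E_t=\{R_t\text{ exists and }tV(R_t)<\ell\}.\tag{14}$$
Then $\mathbb P(E_t)=1-e^{-\min(t,\ell)}\to\theta$. Thus $E_t$ says that the player belongs to the luckiest fraction $\theta$ of the population.

Take also a unit Poisson process on $(0,\infty)^2$. Let $\Theta$ be the Lebesgue measure of the set of $t\in(0,1)$ for which it has a point in $(0,t]\times(0,\ell/t)$.

***Proposition 4***

*Assume (A1) and (A2). Suppose that the stationary equilibrium $\mu_*$ is unique, that $u_*$ has a thin maximum at $x_*$, that $\theta=\mu_*(\{x_*\})>0$, and that $\mu_0(\{x_*\})=0$. The following hold as $T\to\infty$.*

*(a) For every $0<t<1$, the events $\{X_{tT}=R_{tT}\}$ and $E_{tT}$ coincide up to a probability tending to zero.*

*(b) For all $0<s<t<1$,*
$$\mathbb P\big(X\text{ is constant on }[sT,tT]\big)\to\theta\,\frac st.\tag{15}$$

*(c) The random measure $\frac1T\int_0^T\delta_{X_t}\,dt$ converges in law to $\Theta\delta_{x_*}+(1-\Theta)p$. We have $\mathbb E\Theta=\theta$ and, if $\theta<1$,*
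$$\operatorname{Var}\Theta=\frac{\theta(1-\theta)}{\ell}-(1-\theta)^2>0.\tag{16}$$

## 3.5 Comparison and discussion

Neither condensation nor ageing occurs in the GPL dynamic. Its rates lie in $[a_0,1]$ for some $a_0>0$, so $\mu_t\le e^{-a_0t}\mu_0+a_0^{-1}dx$, and holding times have exponential tails. Far-sighted players compare accumulated utilities, whose differences need not stay bounded as $T$ grows. They can therefore create for themselves the unbounded landscape that glass models take as given.

The factor $s/t$ in (15) is the zero-temperature law of Barrat and Mézard (1995). Here it arises at positive noise, as a consequence of optimization. For $\theta<1$, membership of the atom keeps changing. Asymptotically, a player keeps an excellent offer $y$ until she finds a better one or until time $\ell/V(y)$, when she returns to the moving part of the population. The stationary measure does not reveal this exchange. It is selected by the term of order $T^{1-1/\alpha}$ in the objective, which the proof estimates sharply from both sides.

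# 4. Applications

## 4.1 One fishing ground

For fully grown fish, the recreational fishing utility of Yoshioka and Tsujimura (2024) is
$$U(x,\mu)=x^{A_3}-A_1(1+A_2\bar x)x,\qquad\bar x=\int y\,\mu(dy),$$
where $x\in[0,1]$ is the arrival intensity of an angler and $A_1,A_2\ge0$. It satisfies (A1). Let $0<A_3\le1$, and suppose that the fee is low enough that $b=A_3-A_1(1+A_2)>0$. The Nash equilibrium is then $\delta_1$.

For $\kappa=0$, **Propositions 1** and **2**, after reflection of the interval, show that time averages of the MFG converge to $\delta_1$ if and only if
$$\eta\le\frac{A_3-A_1(1+A_2)}{\pi}.$$
In this range, errors in decision-making do not reduce the long-run fishing pressure of far-sighted anglers at all. They always reduce that of myopic anglers. For $0<\kappa<1$, the limit has a continuous density at every noise level.

## 4.2 Several fishing grounds

Let $x_i$ be the effort at ground $i$, and take $U(x,\mu)=\sum_{i=1}^d(2-\bar x_i)x_i$ with $d(1-\kappa)>1$. Conditions (A1) and (A2) hold, and every payoff has a thin maximum of index $d$ at $(1,\dots,1)$.

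Stationary equilibria share their payoff and hence their mean. By **Lemmas 2** and **4** below, $\mathcal M(u_*)$ is a point or a segment along which the mean is injective. The stationary equilibrium is therefore unique. If $\mu_0$ has no atom at the corner, **Proposition 4** applies for all $\eta<\eta_2$. For $\eta_1<\eta<\eta_2$, identical anglers have different lifetime average efforts, even in the limit of an infinite horizon.

# 5. Conclusion

Foresight changes the long-run behavior of pair-wise logit players qualitatively. It can remove the effect of a fixed noise completely, or for only a fraction of the population. Under the assumptions of **Proposition 4**, that fraction determines an explicit ageing law.

We have not determined the ageing law in the borderline case $\alpha=\gamma$, which includes the condensed regime of **Section 4.1**, or for payoffs with several maximizers. We have also not treated $\kappa=1$, for which staying still has infinite cost.

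# Appendix A. Proofs

For integrable $\Psi$, put $\mathcal H_\Psi(z)=\int h(\Psi(y)-z)\,dy$, so that $H\Psi(x)=\mathcal H_\Psi(\Psi(x))$. This is a convex decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Its inverse $\phi_\Psi$ is convex and decreasing, and
$$\frac1{|\phi_\Psi'(w)|}=\int\sigma(\Psi(y)-\phi_\Psi(w))\,dy<1.\tag{17}$$

For bounded Borel $\Psi$ and any control, set
$$K^\Psi_t=\int\big[S(a_t(y))+a_t(y)(\Psi(y)-\Psi(X_t))\big]dy\le H\Psi(X_t).$$
Dynkin's formula reads
$$\int_0^t\!\!\int S(a_\tau(y))\,dy\,d\tau=\int_0^tK^\Psi_\tau\,d\tau+\Psi(X_0)-\Psi(X_t)+M_t,\tag{18}$$
where $M$ is a martingale with $\mathbb EM_t^2\le t(\operatorname{osc}\Psi)^2$.

***Lemma 1***

*Equilibria satisfy $\operatorname{osc}\Phi_0=o(T)$. For $u\in C(\Omega)$, the equation $\varepsilon\Phi^\varepsilon=H\Phi^\varepsilon+u$ has a continuous solution, and $\varepsilon\Phi^\varepsilon\to\lambda(u)$ uniformly as $\varepsilon\downarrow0$.*

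*Proof.* The compact family $U(\mathcal P)$ has a modulus of continuity $\varpi$. Subtract (8) at two points. Since $\mathcal H_{\Phi_t}$ is decreasing, we obtain $|\Phi_t(x)-\Phi_t(x')|\le T\varpi(|x-x'|)$.

At a maximum point of $\Phi_t$ we have $H\Phi_t\le h(0)$. At a minimum point, integration over a ball of radius $\zeta\le1$ around a maximum point gives
$$H\Phi_t\ge c\zeta^d\big(\operatorname{osc}\Phi_t-T\varpi(\zeta)\big).$$
In backward time, the oscillation therefore decreases whenever it exceeds $T\varpi(\zeta)+C\zeta^{-d}$. It never exceeds this value, which proves the first claim.

The map $\Psi\mapsto\Psi+H\Psi$ is monotone and commutes with adding constants, so it is nonexpansive. The contraction principle gives $\Phi^\varepsilon$. The argument above, with $1/\varepsilon$ in place of $T$, gives $\varepsilon\operatorname{osc}\Phi^\varepsilon\to0$. By (10), $\lambda(u)\le\max\varepsilon\Phi^\varepsilon$. For any $\Psi\in C(\Omega)$, we have $\varepsilon\Phi^\varepsilon\le H\Psi+u$ at a maximum point of $\Phi^\varepsilon-\Psi$. Hence $\min\varepsilon\Phi^\varepsilon\le\lambda(u)$. □

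***Lemma 2***

*The set $\mathcal M(u)$ is nonempty and convex, and has a closed graph in $(\eta,u)$.*

*(a) If $\eta>\eta_c(u)$, there is $\Phi\in C(\Omega)$ with $H\Phi+u=\lambda(u)$. The only element of $\mathcal M(u)$ is the invariant law of the rates $a(x,y)=\sigma(\Phi(y)-\Phi(x))$. It has a positive continuous density $p\le1/G$, where $G(x)=\int a(x,y)\,dy$.*

*(b) If $\eta\le\eta_c(u)$, then $\mathcal M(u)$ contains all probability measures on $\{r=0\}$. If $\eta<\eta_c(u)$, it contains no others.*

*Proof.* Convexity and closedness follow from (10). The functional $\lambda$ is convex, monotone and commutes with adding constants. It therefore has a subgradient $\mu\in\mathcal P$ at $u$. Since
$$0\ge\lambda(-H\Psi)\ge\lambda(u)-\langle H\Psi+u,\mu\rangle,$$
we have $\mu\in\mathcal M(u)$.

(a) By Lemma 1, $H\Phi^\varepsilon\to g=\lambda(u)-u>0$ uniformly. At a maximum point of $\Phi^\varepsilon$, for small $\varepsilon$,
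$$\tfrac12\min g\le h(-K)+h(0)\,|\{\Phi^\varepsilon\ge\max\Phi^\varepsilon-K\}|.$$
For a large fixed $K$, the last volume is therefore at least some $c>0$. Evaluating $H\Phi^\varepsilon$ at a minimum point gives $c(\operatorname{osc}\Phi^\varepsilon-K)\le C$.

The oscillations are thus bounded, and $|\mathcal H'_{\Phi^\varepsilon}|$ is bounded below on the range of $\Phi^\varepsilon$. Since $\mathcal H_{\Phi^\varepsilon}(\Phi^\varepsilon)\to g$ uniformly, a sequence of the functions $\Phi^\varepsilon-\min\Phi^\varepsilon$ is equicontinuous. A limit $\Phi$ solves $H\Phi=g$.

If $\mu\in\mathcal M(u)$, then $\Phi$ minimizes $\Psi\mapsto\langle H\Psi,\mu\rangle$. The first-order condition is
$$G(x)\,\mu(dx)=\Big(\int a(y,x)\,\mu(dy)\Big)dx,\tag{19}$$
which gives the stated density. If $f$ is the difference of two probability densities solving (19), then $G|f|\le\int a(y,\cdot)|f(y)|\,dy$. Both sides have the same integral, so they agree almost everywhere. Since $a>0$, the function $f$ has one sign and must vanish.

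(b) The first claim follows from $H\ge0$. If $\beta=\eta/\eta_c(u)<1$, then $\lambda(\beta u)=\beta\max u$. For each $\varepsilon>0$ there is thus $\Psi$ with $H\Psi\le\beta r+\varepsilon$. Any $\mu\in\mathcal M(u)$ satisfies $\langle r,\mu\rangle\le\beta\langle r,\mu\rangle+\varepsilon$, so $\langle r,\mu\rangle=0$. □

***Proof of Proposition 1***

A stationary equilibrium $\mu_*$ exists by Lemma 2 and the Kakutani–Fan–Glicksberg theorem. We adapt the duality argument of Lasry and Lions. Put $u_*=U(\mu_*)$, $\lambda=\lambda(u_*)$ and $W_t=U(\mu_t)-u_*$. Define the *loss* of a controlled process on an interval $J$ by
$$L_J(X)=\mathbb E\int_J\Big(\lambda-u_*(X_t)-\int S(a_t(y))\,dy\Big)dt,\qquad L=L_{[0,T]}.$$
By (18), for bounded $\Psi$,
$$L_J(X)\ge\int_J\langle\lambda-u_*-H\Psi,\mu_t\rangle\,dt-\operatorname{osc}\Psi.\tag{20}$$
Nearly optimal functions in (10) give $L_J(X)\ge-o(T)$, uniformly over $J\subset[0,T]$.

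Integrating (8) against $\mu_*$ and using (10), we get
$$\langle\Phi_0,\mu_*\rangle\ge\lambda T+\int_0^T\langle W_t,\mu_*\rangle\,dt.$$
On the other hand, $\langle\Phi_0,\mu_0\rangle=\lambda T-L(X)+\int_0^T\langle W_t,\mu_t\rangle\,dt$. By Lemma 1,
$$L(X)+\int_0^T\langle W_t,\mu_*-\mu_t\rangle\,dt\le\operatorname{osc}\Phi_0=o(T).$$
The integrand is nonnegative, so both terms on the left are $o(T)$. By additivity, so is every $L_J(X)$.

By (A1) and compactness, the left side of (1) is bounded away from zero when $\|U(\mu)-U(\nu)\|_\infty$ is. Hence $\int_0^T\|W_t\|_\infty\,dt=o(T)$. In particular, $u_*$ does not depend on the choice of $\mu_*$.

Let $\bar\mu$ be a limit of averages over $J=[sT,tT]$. Then (20) gives $\bar\mu\in\mathcal M(u_*)$. The average over $J$ of $\langle U(\bar\mu)-U(\mu_\tau),\bar\mu-\mu_\tau\rangle$ tends to zero, so the same compactness argument gives $U(\bar\mu)=u_*$. This proves (a). Part (c) follows from Lemma 2(a).

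If $\eta<\eta_c(u_N)$, Lemma 2(b) shows that Nash equilibria are stationary. Thus $u_*=u_N$, and the same lemma gives the converse. If $\eta>\eta_c(u_N)$, a stationary Nash equilibrium has full support by Lemma 2(a), so $u_N$ is constant. □

The next estimate controls the density uniformly as the critical noise is approached.

***Lemma 3***

*Let $\eta>\eta_c(u)$, let $\Phi$ be as in Lemma 2(a), and put $\phi=\phi_\Phi$. If $v(w)\le\frac14\left(\frac{w}{2C_1\eta}\right)^\gamma$ on $(0,w_0]$, then*
$$|\phi'(w)|\le(2C_1\eta/w)^\gamma\quad\text{on }(0,w_0].\tag{21}$$

*Proof.* We have $\Phi=\phi(g)$, where $g=\lambda(u)-u>r$. Set
$$A(w)=\int(\Phi(y)-\phi(w))_+\,dy=\int_0^w|\{g<z\}|\,|\phi'(z)|\,dz.$$
This function is continuous and vanishes near zero. By (5), (17) and Jensen's inequality,
$$w=\mathcal H_\Phi(\phi(w))\le A(w)+C_1\eta\,|\phi'(w)|^{-1/\gamma}.$$
Thus (21) holds at every $w$ with $A(w)\le w/2$. If this is so throughout $(0,w]$, with $w\le w_0$, the integrand in the formula for $A$ is at most $1/4$, and $A(w)\le w/4$. By continuity, $A(w)\le w/4$ on all of $(0,w_0]$. □

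***Proof of Proposition 2***

(a) If $v(w)\le Cw^\gamma$ and $\eta$ is small, the volume condition of Lemma 3 holds for all $w$. If we had $\eta>\eta_c(u)$, then (21) at $w=2C_1\eta$ would contradict (17). Hence $\eta_c(u)>0$.

For the second claim, suppose that $\lambda(u)=\max u$. For small $\varepsilon>0$, take a continuous $\Psi$ with $\min\Psi=0$ and $H\Psi\le r+\varepsilon$. With $\phi=\phi_\Psi$, we have $\Psi\ge\phi(r+\varepsilon)$. Hence $\phi(\bar w)\le0$ for $\bar w=\max r+1$. By (17),
$$1/|\phi'(w)|\ge\tfrac12v(w/2)\ge cw^\alpha\quad\text{on }[2\varepsilon,\bar w].$$
Consequently,
$$2\varepsilon=\mathcal H_\Psi(\phi(2\varepsilon))\ge h(-\phi(2\varepsilon))\ge h\Big(-C\int_{2\varepsilon}^{\bar w}w^{-\alpha}\,dw\Big).$$
If $\kappa=0$, then $\alpha<1$ and the right side is bounded away from zero. If $\kappa>0$, we may increase $\alpha$ so that $1<\alpha<\gamma$. By (6), the right side is then at least $c\varepsilon^{(\alpha-1)/(\gamma-1)}$. Both cases are impossible as $\varepsilon\to0$.

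(b) Here $h(z)=\eta\ln(1+e^{z/\eta})$, $r(x)\ge bx$, and $r(x)\sim bx$ at zero. We use $\int_0^\infty\ln(1+z^{-2})\,dz=\pi$. For $\Psi_\varepsilon(x)=-2\eta\ln(x+\varepsilon)$,
$$H\Psi_\varepsilon(x)=\eta(x+\varepsilon)\int_{\varepsilon/(x+\varepsilon)}^{(1+\varepsilon)/(x+\varepsilon)}\ln(1+z^{-2})\,dz\le\pi\eta(x+\varepsilon).$$
(At $\varepsilon=0$, this landscape is the one at the crossover temperature of Bertin (2003).) Hence $\lambda(u)=\max u$ if $\pi\eta\le b$. As $\varepsilon\to0$, the function $H\Psi_\varepsilon-r$ then converges boundedly to a limit that vanishes at $0$ and is negative elsewhere. Thus $\mathcal M(u)=\{\delta_0\}$.

Conversely, let $q>0$ be bounded on an interval $B$. The expression $q(x)h(z)+q(y)h(-z)$ is minimized at $e^{z/\eta}=q(y)/q(x)$. Symmetrization therefore gives, for every $\Psi\in C(\Omega)$,
$$\int_Bq\,H\Psi\,dx\ge\eta\int_B\!\int_Bq(x)\ln\Big(1+\frac{q(y)}{q(x)}\Big)dy\,dx.$$
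If $\lambda(u)=\max u$, the right side is at most $\int_Bqr\,dx$. Take $q(x)=x^{-2}$ and $B=[\varepsilon^2,\varepsilon]$. We obtain
$$(b+o(1))\ln\frac1\varepsilon\ge\eta\int_B\frac{dx}x\int_{\varepsilon^2/x}^{\varepsilon/x}\ln(1+z^{-2})\,dz=(\pi\eta+o(1))\ln\frac1\varepsilon.$$
Hence $\pi\eta\le b$. □

***Lemma 4***

*Let $u$ have a thin maximum at $x_*$, and let $\eta=\eta_c(u)$. There is a nonnegative $\Phi_*\in L^1(\Omega)$ with $H\Phi_*=r$ off $x_*$. Put $\phi=\phi_{\Phi_*}$, $a_*(x,y)=\sigma(\Phi_*(y)-\Phi_*(x))$ and $G(x)=\int a_*(x,y)\,dy$. The rates $a_*$ have a unique invariant density $p$, and*
$$|\phi'(w)|\le Cw^{-\gamma}\ \ (0<w\le\max r),\qquad0<p\le1/G\le Cr^{-\gamma},\tag{22}$$
$$\int p(x)\Big(r(x)-\int S(a_*(x,y))\,dy\Big)dx=0.\tag{23}$$
*The set $\mathcal M(u)$ is the segment joining $\delta_{x_*}$ and $p$.*

*Proof.* Take $\beta_n\uparrow1$ with $\beta_n\ge1/2$. Lemma 2(a) applies to $\beta_nu$. It gives $\Phi_n=\phi_n(g_n)$ with minimum zero, where $g_n\ge r/2$ and $g_n\to r$ uniformly.

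Since $\alpha>\gamma$, Lemma 3 holds with $w_0$ independent of $n$. By convexity, $|\phi_n'(w)|\le C\min(w,w_0)^{-\gamma}$ for all $w>0$. Also $\phi_n(\max g_n)=0$ and $1/G_n=|\phi_n'(g_n)|$. Thus $\Phi_n$, $1/G_n$ and the invariant densities $p_n$ are all bounded by the integrable function $Cr^{-\gamma}$.

Along a subsequence, $\phi_n$ converges locally uniformly on $(0,\infty)$. Then $\Phi_n$ converges off $x_*$ and in $L^1$ to a function $\Phi_*$ with $H\Phi_*=r$. Hence $\Phi_*=\phi(r)$, and the bounds on $\phi'$ and $1/G$ pass to the limit. Along a further subsequence, $p_n$ converges weakly to a density $p$, and $p\in\mathcal M(u)$ by closedness.

Let $\mu\in\mathcal M(u)$, and let $\mu'$ be its restriction to $\Omega\setminus\{x_*\}$. Since $\phi(0+)=\infty$, the function $\Psi_K=\min(\Phi_*+\psi,K)$ is continuous for every $\psi\in C(\Omega)$. As $K\to\infty$, the functions $H\Psi_K$ are uniformly bounded. They tend to $H(\Phi_*+\psi)$ off $x_*$ and to zero at $x_*$. Thus
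$$\langle H(\Phi_*+\psi)-r,\mu'\rangle\ge0,$$
with equality at $\psi=0$. It follows that $\mu'$ satisfies (19) for the rates $a_*$. This applies in particular to $p$, and the uniqueness argument of Lemma 2 shows that $\mu'$ is a multiple of $p$. Conversely, $\mathcal M(u)$ is convex and contains $\delta_{x_*}$ and $p$.

Finally, by (4),
$$r(x)-\int S(a_*(x,y))\,dy=\int a_*(x,y)(\Phi_*(y)-\Phi_*(x))\,dy.$$
The right side has zero integral against $p$, by (19) and $\int pG\Phi_*\le\int\Phi_*<\infty$. □

***Proof of Proposition 3***

Part (a) follows from Lemmas 2(a) and 3 if $\eta>\eta_c(u_*)$, from Lemma 4 if $\eta=\eta_c(u_*)$, and from Lemma 2(b) otherwise. In the last case $\theta=1$ and $p$ is immaterial.

For (b), let $x_N$ maximize $u_N$, so that $\delta_{x_N}$ is the Nash equilibrium. It is the only stationary equilibrium for $\eta<\eta_1$ by Proposition 1, and at $\eta_1$ by Lemma 2(b) and the assumption.

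As $\eta\downarrow\eta_1$, stationary equilibria converge to $\delta_{x_N}$ by closedness. By (2), their payoffs converge to $u_N$ in $C^2$. These payoffs therefore have regular maxima of the same index, with $v(w)\le Cw^\alpha$ uniformly. The constants from Lemma 3 are then uniform, so the bounds $p\le Cr^{-\gamma}$ make the densities uniformly integrable. Convergence to a Dirac mass forces $\theta\to1$. The value $\theta=1$ would give a stationary Nash equilibrium, which Proposition 1(b) excludes for $\eta>\eta_1$. □

***Proof of Proposition 4***

Let $r$ be the regret of $u_*$. By (12), $V\sim v_0r^\alpha$ near $x_*$, and $cr^\alpha\le V\le Cr^\alpha$ on $\Omega$. Since $\theta>0$, Lemma 2 gives $\beta=\eta/\eta_c(u_*)\le1$, with $\beta=1$ if $\theta<1$. In particular, $\lambda-u_*=r$ in the definition of the loss. Set
$$\rho=(v_0T)^{-1/\alpha},\qquad m_*(s,z)=\min\big(\theta,1-e^{-sz^\alpha}\big),\qquad I=\int_0^1\!\!\int_0^\infty(\theta-m_*)\,dz\,ds.$$
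As $\alpha>1$, the integral $I$ is finite, and $T\rho$ is a constant times $T^q$, where $q=1-1/\alpha>0$.

***First step: a competitor***

Let $\|\cdot\|_*$ be the dual norm of $C^2(\Omega)$. We construct a controlled process $X'$, with laws $\nu_t$ and $\nu_0=\mu_0$, such that
$$L(X')\le(I+o(1))T\rho,\qquad\int_0^T\|\nu_t-\mu_*\|_*^2\,dt=o(T\rho).\tag{24}$$

On $E_t$, the record $R_t$ has the subprobability density $\chi_t=te^{-tV}1_{\{tV<\ell\}}$. We have
$$\langle r,\chi_t\rangle\le\int_0^{\max r}\big(e^{-tv(w)}-1+\theta\big)_+\,dw.$$
Substituting $t=sT$ and $w=z\rho$, dominated convergence gives
$$\int_0^T\langle r,\chi_t\rangle\,dt\le(I+o(1))T\rho.\tag{25}$$

Next, by the Taylor expansion behind (12), the set $\{V<\omega\}$ has width $O(\omega^{1/\alpha})$ in the boundary coordinates as $\omega\to0$. In the other coordinates it has width $O(\omega^{1/(2\alpha)})$, and it is symmetric about $x_*$ up to a vanishing fraction of its volume. For every $\varepsilon>0$, its barycenter is therefore within $\varepsilon\omega^{1/(2\alpha)}+C_\varepsilon\omega$ of $x_*$.

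The density $\chi_t$ is a mixture of uniform laws on such sets. The mixing measure has first moment $2\langle V,\chi_t\rangle\le2/t$. By Jensen's inequality,
$$\langle x-x_*,\chi_t\rangle=o(t^{-1/(2\alpha)}),\qquad\langle|x-x_*|^2,\chi_t\rangle=O(t^{-1/\alpha}).$$
Taylor's formula now gives
$$\|\chi_t-\theta\delta_{x_*}\|_*^2=o(t^{-1/\alpha})\quad(t\to\infty).\tag{26}$$
If $\theta=1$, let $X'_t=R_t$ from the first offer on. Then (25) and (26) give (24).

Suppose that $\theta<1$, and let $D=\{(t,y):tV(y)<\ell\}$. Construct a stationary process $Z$ with law $p$ and rates $a_*$ as follows. Its initial state is independent of everything else. Outside $D$ it is driven by the player's true marked offers. Inside $D$ it is driven by an independent copy, whose offers we call *virtual*. Put
$$Y_t=R_t\ \text{ on }E_t,\qquad Y_t=Z_t\ \text{ otherwise}.$$
The events $E_t$, and the values of $R_t$ on them, depend only on the true offers in $D$. They are therefore independent of $Z$, and $Y_t$ has law $\chi_t+(1-\theta)p$ for $t\ge\ell$.

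The process $Y$ is not admissible, so we let $X'$ follow it as closely as it can. The process $X'$ accepts a true offer $y$ at time $t$ in exactly two cases:

- $Y$ jumps to that offer.
- $X'_{t-}\ne Y_{t-}$ and $V(y)<V(X'_{t-})$.

This defines a predictable control. A period during which $E_t$ holds begins with a true offer, so $X'_t=Y_t$ on $E_t$. We claim that
$$\mathcal E:=\mathbb E\int_0^T\big(r(X'_t)+r(Y_t)\big)1_{\{X'_t\ne Y_t\}}\,dt=o(T^q).\tag{27}$$

Let $\mathcal T$ consist of time zero, the times at which $E_t$ ceases to hold, and the virtual jump times of $Z$. Only at these times can the two processes separate. Suppose that $X'_t\ne Y_t$, and let $\tau$ be the last point of $\mathcal T\cap[0,t]$. Then $Y=Z$ is constant on $[\tau,t]$, and $X'_t$ is at least as good as every true offer in $(\tau,t]$.

Condition on the past at a point $\tau$ of $\mathcal T$. The process $Z$ stays still for a further time $s$ with probability $e^{-sG(Z_\tau)}$. The smallest regret offered in that time, taken to be $\max r$ if there is no offer, has second moment at most $Cs^{-2/\alpha}$. By the Cauchy–Schwarz inequality, the conditional contribution of $\tau$ to (27) is at most
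$$C\int_0^T\big(s^{-1/\alpha}+r(Z_\tau)\big)e^{-sG(Z_\tau)/2}\,ds\le C\psi(Z_\tau),\qquad\psi=\min(T,r^{-\gamma})^q.$$
Here we used $r\le CG^{1/\gamma}\le CG^{1/\alpha}$, which follows from (22).

The number of times at which $E_t$ ceases to hold is at most the number of true offers in $D$. Its expectation up to time $T$ is $O(\ln T)$, and these times are independent of $Z$. Virtual jumps have intensity at most $1_D\,dt\,dy$. Therefore
$$\mathcal E\le C\ln T\int p\,\psi\,dx+C\int\min(T,\ell/V)\,\psi\,dx.$$
For small $\varepsilon>0$, the first integral is at most $CT^{q-\varepsilon}\int r^{-\gamma(1+\varepsilon)}dx\le CT^{q-\varepsilon}$. The second is at most
$$C\int_0^1\min(T,\ell/\omega)\,\omega^{-q\gamma/\alpha}\,d\omega\le CT^{q\gamma/\alpha}.$$
Since $\gamma<\alpha$, this proves (27).

By (12), $\int_0^T\mathbb E|X'_t-Y_t|^2dt\le C\mathcal E$. With (26), this gives the second part of (24).

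For almost every $t$, off $E_t$, the control of $X'$ equals $a_*(Z_t,\cdot)$ outside a set of volume at most $\min(1,\ell/t)+V(X'_t)1_{\{X'_t\ne Y_t\}}$. Using $0\le S\le h(0)$, $V\le Cr$, the independence of $Z_t$ and $E_t$, and (23), we get
$$L(X')\le\int_0^T\langle r,\chi_t\rangle\,dt+C\mathcal E+O(\ln T).$$
Together with (25), this completes the proof of (24).

The equilibrium process $X$ does at least as well as $X'$ in (7). By (2) and Young's inequality,
$$\begin{aligned}L(X)&\le L(X')+\int_0^T\big(\langle W_t,\mu_t-\mu_*\rangle+\langle W_t,\mu_*-\nu_t\rangle\big)dt\\&\le L(X')+C\int_0^T\|\nu_t-\mu_*\|_*^2\,dt\le(I+o(1))T\rho.\end{aligned}\tag{28}$$

***Second step: a matching lower bound***

Apply Lemma 4 to $\beta u_*$, and put $\varphi(w)=\phi(\beta w)$ for $0<w\le\max r$. Then $\Phi_*=\varphi(r)$, $\mathcal H_{\Phi_*}(\varphi(w))\le w$ and $|\varphi'(w)|\le Cw^{-\gamma}$. In particular, $0\le\varphi(\varepsilon\rho)=o(T\rho)$ for fixed $\varepsilon>0$. Since $h$ is increasing and 1-Lipschitz, every Borel function $\tilde r:\Omega\to[\varepsilon\rho,\max r]$ satisfies
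$$H[\varphi(\tilde r)]\le\tilde r+\int(\varphi(\tilde r)-\varphi(r))_+\,dy.\tag{29}$$

Fix $K\ge1>\varepsilon>0$. Take $\tilde r=\max(r-K\rho,\varepsilon\rho)$ on $\{r<r_0\}$, and $\tilde r=r$ elsewhere. Then $\tilde r\ge\varepsilon r/(2K)$ and $r-\tilde r\le K\rho$. The integral in (29) is at most
$$CK\rho\,(2K/\varepsilon)^\gamma\int_{\{r<r_0\}}r^{-\gamma}\,dy,$$
which is at most $\varepsilon\rho$ for a small $r_0$ independent of $T$. Hence
$$r-H[\varphi(\tilde r)]\ge\min(r,K\rho)1_{\{r<r_0\}}-2\varepsilon\rho.$$

Put $m_T(s,z)=\mathbb P(r(X_{sT})\le z\rho)$. By (20),
$$\frac{L(X)}{T\rho}\ge\int_0^1\!\!\int_0^K\big(\mu_{sT}(r<r_0)-m_T(s,z)\big)\,dz\,ds-2\varepsilon-o(1).\tag{30}$$
Let $m$ be a weak-* limit point of $m_T$ in $L^\infty((0,1)\times(0,\infty))$. Averages of $\mu_{sT}$ over intervals of $s$ converge to $\mu_*$ by Proposition 1. It follows that $m\le\theta$ and that $\liminf\int_0^1\mu_{sT}(r<r_0)\,ds\ge\theta$.

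A player occupies either her initial action or a past offer, and $\mu_0(\{x_*\})=0$. Hence
$$m_T(s,z)\le1-e^{-sz^\alpha}+o(1).\tag{31}$$
Thus $m\le m_*$. Letting $\varepsilon\to0$ and then $K\to\infty$ in (30), and using (28), we find $\iint(\theta-m)\le I$. Therefore $m=m_*$ almost everywhere.

On $\{sz^\alpha<\ell\}$, the one-sided bound (31) turns weak convergence into local $L^1$ convergence. Pass to a subsequence that converges almost everywhere there. Monotonicity in $z$ gives $\liminf m_T\ge\theta=m_*$ almost everywhere on the complement, so convergence is locally in $L^1$ there too. After a further extraction, almost every $t\in(0,1)$ is *good*, meaning that
$$m_T(t,z)\to m_*(t,z)\quad\text{for all }z>0.\tag{32}$$
Every sequence of horizons has such a subsequence, so it suffices to argue along it.

***Third step: proof of (a)***

Fix a good $t$. Let $\xi=r(X_{tT})/\rho$, and let $\zeta_1,\zeta_2$ be the values of $r/\rho$ at the best and second-best offers up to time $tT$.

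Consider any joint limit in law on $[0,\infty]^3$. It satisfies $\zeta_1<\zeta_2$ and $\mathbb P(\zeta_1\le z)=1-e^{-tz^\alpha}$. Since $r(X_0)/\rho\to\infty$, it also satisfies $\xi\ge\zeta_1$. By (32), $\xi$ and $\zeta_1$ have the same distribution function where $tz^\alpha<\ell$, and $\mathbb P(\xi<\infty)=\theta$. Hence, in the limit,
$$\xi=\zeta_1\ \text{ if }t\zeta_1^\alpha<\ell,\qquad\xi=\infty\ \text{ otherwise}.$$

Before the limit, $\xi<\min(\zeta_2,r(X_0)/\rho)$ implies $X_{tT}=R_{tT}$, while $\xi>\zeta_1$ excludes it. Also, $E_{tT}$ agrees with $\{t\zeta_1^\alpha<\ell\}$ up to a vanishing probability. The portmanteau theorem gives (a) at time $t$, and also
$$\mathbb P(\xi\le K,\ X_{tT}\ne R_{tT})\to0\quad\text{for every }K.\tag{33}$$

For arbitrary $t\in(0,1)$, choose good times $t_1<t<t_2$. The record is constant on $[t_1T,t_2T]$ with probability tending to $t_1/t_2$. On that event, the indicators of $\{X_\tau=R_\tau\}$ and $E_\tau$ are both nonincreasing on this interval, because offers cannot be recalled. They agree at its endpoints up to a vanishing probability. The second indicator changes with probability at most $e^{-\ell t_1/t_2}-e^{-\ell}$. Letting $t_1,t_2\to t$ proves (a).

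***Fourth step: proof of (b)***

Let $t$ be good, and let $N$ be the event in (15). We first show that a player who stays still has regret of order $\rho$.

Take $\Psi=\varphi(\max(r,\rho))$. By (29), $\Delta_\tau=r(X_\tau)+\rho-K^\Psi_\tau$ is nonnegative. By (18) and (28), $\mathbb E\int_0^T\Delta_\tau\,d\tau\le CT\rho$.

Let $\Lambda=\int_{sT}^{tT}\!\int a_\tau(y)\,dy\,d\tau$. The exponential martingale of the jump count gives $\mathbb E[1_Ne^\Lambda]=1$, so $\mathbb P(N,\Lambda>K)\le e^{-K}$. On $N\cap\{\Lambda\le K\}$, concavity of $S$ gives, for large $T$,
$$\int_{sT}^{tT}\Delta_\tau\,d\tau\ge(t-s)T\Big(\rho\xi-S\Big(\frac K{(t-s)T}\Big)\Big)-K\varphi(\rho)=\big((t-s)\xi-o(1)\big)T\rho.$$
The last equality uses (6) and $\gamma<\alpha$. By Markov's inequality,
$$\limsup_{T\to\infty}\mathbb P(N,\xi>K)\le e^{-K}+\frac{C}{(t-s)K}.$$
With (33), this gives $\mathbb P(N,X_{tT}\ne R_{tT})\to0$.

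On $\{X_{tT}=R_{tT}\}$, the event $N$ occurs exactly when the offer $R_{tT}$ arrived by time $sT$. Its arrival time is uniform on $[0,tT]$ and independent of its rank. Part (a) therefore gives $\mathbb P(N)\to\theta s/t$. Monotonicity in $t$ extends this to every $t\in(s,1)$.

***Fifth step: proof of (c)***

Set
$$\hat\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt,\qquad\Theta_T=\frac1T\int_0^T1_{E_t}\,dt,\qquad j_T=\frac1T\int_0^T\Big(r(X_t)-\int S(a_t(y))\,dy\Big)dt.$$
In the coordinates $(t/T,TV(y))$, the offers form a unit Poisson process on $[0,1]\times[0,T]$. Hence $\Theta_T$ converges in law to $\Theta$. The variables $j_T$ are bounded, and $\mathbb Ej_T=L(X)/T\to0$.

Take any joint limit $(\hat\mu,\Theta,j)$. Part (a) gives $\hat\mu(r\le r_0)\ge\Theta$ for every $r_0>0$, so $\hat\mu(\{x_*\})\ge\Theta$. Proposition 1 gives $\mathbb E\hat\mu=\mu_*$, while $\mathbb E\Theta=1-e^{-\ell}=\theta$. Therefore $\hat\mu(\{x_*\})=\Theta$ almost surely. This settles the case $\theta=1$.

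For $\theta<1$, apply (18) to a countable dense subset of $C(\Omega)$. Almost surely,
$$j\ge\sup_{\Psi\in C(\Omega)}\langle r-H\Psi,\hat\mu\rangle\ge0,$$
where the second inequality follows from $\lambda(u_*)=\max u_*$. Since $\mathbb Ej=0$, we have $\hat\mu\in\mathcal M(u_*)$ almost surely. Lemma 4 gives $\hat\mu=\Theta\delta_{x_*}+(1-\Theta)p$.

Finally, for $s<t$, the union of $(0,s]\times(0,\ell/s)$ and $(0,t]\times(0,\ell/t)$ has area $2\ell-\ell s/t$. Hence
$$\operatorname{Var}\Theta=2e^{-2\ell}\int_0^1\!\!\int_0^t(e^{\ell s/t}-1)\,ds\,dt=e^{-2\ell}\Big(\frac{e^\ell-1}\ell-1\Big),$$
which is (16). □
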